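\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{runex}{Running Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\Hmech}{H_{\mathrm{mech}}}
\newcommand{\muhyb}{\mu_{\mathrm{hyb}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\title{The Cost of Model Error in Thompson Sampling\\ with Mechanistic Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thompson Sampling with a mechanistic prior has regret $O(\sqrt{KN\Hmech})$ on $K$ arms over $N$ rounds, provided that its posterior is exact. We determine how far this guarantee extends when the posterior is computed from a model whose mean rewards are off by at most $\zeta$. Up to universal constants, the worst-case regret per round is $\min\{1,\sqrt{K/N}+\zeta\,\Gamma_K(N\zeta^2)\}$, where the explicit \emph{amplification factor} $\Gamma_K$ rises from $\sqrt K$ to $K$ as the horizon grows. The upper bound holds for every prior. The lower bound is attained by the table-based hybrid algorithm that Shufaro, Benor and Mannor run in their experiments. It holds even if the table is estimated perfectly, predicts every reward gap exactly, and is paired with a prior that puts almost all its mass on the correct arm. In a simple dose--response example, the algorithm converges to the worst dose for almost half of the population.
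\end{abstract}

\section{Introduction}

A mechanistic model can enter a sequential learner in two places. It supplies the initial belief about which action is best, and it supplies the likelihood through which later rewards revise that belief. \citet{sbm} study the first role. They measure a model by the entropy $\Hmech$ that remains in the optimal arm once its recommendation is known. Their Theorem~2, an application of \citet{rvr}, bounds the regret of Thompson Sampling (TS) by $O(\sqrt{KN\Hmech})$.

That theorem requires the exact posterior. The hybrid algorithm in their experiments approximates it with a table that holds one average dose--response curve for each possible optimal dose. Patients who share an optimal dose need not share a curve, so this likelihood is generally inexact however large the calibration study is. The same issue arises whenever TS is run inside a simplified physical model.

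Existing sensitivity bounds say little about this situation. The total-variation bound of \citet{sim} is vacuous when the true reward vectors lie outside the model's support. A direct change of measure shows that an error of $\zeta$ in the means adds $O(\zeta N^{3/2})$ to the regret, which is vacuous beyond $N=\zeta^{-2}$. At that horizon the error has only begun to affect the posterior.

We give matching bounds for all horizons. They show that TS can lose an optimal arm that it has already found. A slightly more pessimistic model fits the current arm better, takes over the posterior, and moves play to a slightly worse arm. Data from the new arm eventually outweigh the old data, and the step repeats. The regret is determined by how many such steps fit into the horizon and how large they can be. An eight-dose example illustrates the results.

\subsection{Contributions}

\textbf{Convergence to the worst arm.}
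We give a population in which every patient differs from the table by a constant offset only. For any initial weights of full support, the hybrid algorithm has limiting regret at least $(K-1)\zeta/4$ per round (Proposition~\ref{prop:worst}). Offsets have size zero in the centered norm of \citet{sbm}, so an error bound in that norm cannot ensure sublinear regret for this algorithm.

\textbf{Matched regret bounds.}
Model error adds at most $CN\zeta\,\Gamma_K(N\zeta^2)$ to the regret of TS, for an arbitrary prior (Theorem~\ref{thm:ub}). The hybrid algorithm attains this bound (Theorem~\ref{thm:lb}). Together they give the worst case for all $K$, $N$ and $\zeta\le1/5$, with no logarithmic gap.

\textbf{Critical error.}
An error of order $\varepsilon/\sqrt K$ is small enough for TS to reach regret $\varepsilon$ per round. For TS to remain at that level, an error of order $\varepsilon/K$ is sufficient and, in the worst case, necessary.

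\textbf{Paper organization.}
Section~\ref{sec:setting} defines the algorithms and the amplification factor. Section~\ref{sec:asym} treats the infinite horizon, and Section~\ref{sec:finite} gives the finite-horizon bounds. All proofs are in the appendix.

\section{Setting}\label{sec:setting}

\subsection{Thompson Sampling with a working model}

There are $K\ge2$ arms. A patient is a random vector $\theta\in[0,1]^K$ of mean rewards, with optimal arm $\pi^*$. For a vector $x$ we write $x^*=\max_kx(k)$. The learner first receives a recommendation $\hat\pi$. In round $t$ it plays $A_t$ and observes a fresh reward $r_t\sim\mathrm{Bernoulli}(\theta(A_t))$. Its Bayesian regret is
\[
\BR(N)=\E\sum_{t=1}^N\big(\theta^*-\theta(A_t)\big).
\]
As in \citet{sbm}, $\muhyb$ is the law of $\pi^*$ given $\hat\pi$, and $\Hmech=H(\pi^*\mid\hat\pi)$.

A \emph{working model} is a prior $\rho_0$ on $[0.02,0.98]^K$, which may depend on $\hat\pi$. This is the range to which \citet{sbm} clip their table. Any other fixed closed subinterval of $(0,1)$ changes only the constants in the upper bound. In round $t$, TS draws a vector $m_t$ from the posterior of $\rho_0$ given the past arms and rewards. It then plays $A_t=\arg\max_km_t(k)$, with a fixed rule for ties.

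\begin{assumption}[Model error]\label{ass:err}
For some $\zeta\in(0,1]$, conditionally on $\hat\pi$, the patient $\theta$ can be coupled with a vector $m\sim\rho_0$ so that $\|\theta-m\|_\infty\le\zeta$ almost surely.
\end{assumption}

We write $\BR_0(N)$ for the regret that the same algorithm would have if patients were drawn from $\rho_0$.

\subsection{The table sampler}

Suppose that the optimal arm is almost surely unique. Let $Q_k=\E[\theta\mid\pi^*=k]$, and suppose that its entries lie in $[0.02,0.98]$.

\begin{definition}[Table sampler]
Given initial weights $p_1$, the table sampler plays $A_t\sim p_t$, where
\[
p_t(k)\;\propto\;p_1(k)\prod_{s<t}Q_k(A_s)^{r_s}\big(1-Q_k(A_s)\big)^{1-r_s}.
\]
\end{definition}

This is the hybrid policy in the calibration appendix of \citet{sbm}, with their estimated table replaced by its exact value. Row $Q_k$ is maximized at arm $k$, so the table sampler is TS with $\rho_0=\sum_kp_1(k)\delta_{Q_k}$. For $p_1=\muhyb$, Assumption~\ref{ass:err} holds whenever $\|\theta-Q_{\pi^*}\|_\infty\le\zeta$, and the bound of \citet{rvr} gives $\BR_0(N)\le\sqrt{KN\Hmech/2}$.

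Our lower bounds use a particularly mild form of error.

\begin{definition}[Offset population]
Let $Q$ be a table whose row $k$ has a strict maximum at arm $k$. In the offset population, $\pi^*$ is uniform and $\theta=Q_{\pi^*}\pm\zeta\one$, with an independent fair sign. Patients with the minus sign are called \emph{low}.
\end{definition}

The exact table of this population is $Q$. Row $Q_{\pi^*}$ gives the difference between any two of the patient's arms without error.

\begin{runex}[A saturating dose response]\label{ex:one}
Let $K\zeta\le1/2$ and $v_j=\frac34-(j-1)\zeta$, and set
\begin{equation}\label{eq:simple}
Q_k(j)=v_{\max(j,k)}-\tfrac{\zeta}{4}\one\{j<k\}.
\end{equation}
Each curve is almost flat up to its optimal dose and declines linearly afterwards. With $K=8$ and $\zeta=0.05$, the values $v_j$ run from $0.75$ to $0.40$.
\end{runex}

\subsection{Amplification factor}

\begin{definition}[Amplification factor]\label{def:gamma}
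For $x\ge0$, let
\[
\ell=\min\{K,\log(e+x)\},\qquad I=1+\frac{\ell}{\log(eK/\ell)},\qquad \Gamma_K(x)=\sqrt{KI}.
\]
\end{definition}

The factor is nondecreasing in $x$ and lies between $\sqrt K$ and $K+1$. It is of order $\sqrt K$ while $x$ is at most a fixed power of $K$, and of order $K$ once $x$ is exponential in $K$. Up to constants, $I$ is the number of downward steps that fit into $x/\zeta^2$ rounds.

\section{Asymptotic Regime}\label{sec:asym}

\begin{proposition}[Convergence to the worst arm]\label{prop:worst}
Run the table sampler on the offset population of \eqref{eq:simple}, with any initial weights of full support. For every low patient, the expected number of rounds not spent on arm $K$ is $O(\log N)$, with a constant depending on $K$, $\zeta$ and $p_1$. Arm $K$ is that patient's worst arm unless $\pi^*=K$. Consequently,
\[
\liminf_{N\to\infty}\frac{\BR(N)}{N}\;\ge\;\frac{(K-1)\zeta}{4}.
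\]
\end{proposition}

A low patient does worse at dose $k$ than row $k$ predicts. Row $k+1$ explains these rewards better, and it recommends dose $k+1$. The two rows agree from dose $k+1$ onward, so rewards at those doses never reverse the comparison. The proof is in Appendix~\ref{app:asym}.

\begin{runex}[Losing a correct recommendation]
In Running Example~\ref{ex:one}, consider a low patient whose optimal dose is the first. Suppose that the recommendation is always correct, and that $p_1$ is estimated with add-one smoothing, as in \citet{sbm}. Following the recommendation gives success probability $0.70$. The average success rate of the table sampler tends to $0.35$. TS with the exact posterior has sublinear regret on the same population.
\end{runex}

\section{Misspecified models in the finite-sample regime}\label{sec:finite}

\subsection{Lower and upper bounds}

Proposition~\ref{prop:worst} gives no time scale. The next theorem gives the fastest possible deterioration.

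\begin{theorem}[Table sampler lower bound]\label{thm:lb}
There are universal constants $c,C>0$ with the following property. Let $K\ge2$, $\zeta\in(0,1/5]$, $\epsilon\in(0,1]$, $L=\log(e/\epsilon)$ and $N\ge CL/\zeta^2$. There is an offset population on which, for every recommendation and all initial weights with $\min_kp_1(k)\ge\epsilon/K$, the table sampler satisfies
\[
\BR(N)\;\ge\;cN\min\big\{1,\ \zeta\,\Gamma_K(N\zeta^2/L)\big\}.
\]
\end{theorem}

For example, let $\hat\pi$ equal $\pi^*$ with probability $1-\epsilon$ and be uniform otherwise. The exact weights $\muhyb$ then meet the hypothesis, and $\Hmech\to0$ as $\epsilon\to0$. A nearly perfect recommendation therefore delays the loss by a factor of only $L$.

The construction groups arms into levels of $w$ arms each. A row overestimates its own arm by about $\zeta\sqrt w$ and is exact on the rest of its level. Averaged over the level, this costs less likelihood than an error of $\zeta$ on every arm. Play can therefore descend by about $\zeta\sqrt w$ per level, and each descent multiplies the elapsed time by $O(w)$. The proof is in Appendix~\ref{app:lb}.

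\begin{theorem}[Thompson Sampling upper bound]\label{thm:ub}
There is a universal constant $C$ such that, under Assumption~\ref{ass:err}, TS with any working model satisfies, for all $N\ge1$,
\[
\BR(N)\;\le\;\BR_0(N)+CN\zeta\,\Gamma_K(N\zeta^2).
\]
In particular, if $\|\theta-Q_{\pi^*}\|_\infty\le\zeta$ almost surely, the table sampler with weights $\muhyb$ satisfies
\[
\BR(N)\;\le\;\sqrt{KN\Hmech/2}+CN\zeta\,\Gamma_K(N\zeta^2).
\]
\end{theorem}

The algorithm does not know $\zeta$, and the working model may be discrete or continuous. The proof, in Appendix~\ref{app:ub}, starts from the identity
\begin{equation}\label{eq:split}
\BR(N)=\sum_{t\le N}\E(\theta^*-m_t^*)+\E\sum_{t\le N}(m_t^*-r_t).
\end{equation}
For $N\ge\zeta^{-2}$, the second term is $O(N\zeta\sqrt K)$. The first term measures how pessimistic the sampled model is, and it accounts for the growth of $\Gamma_K$. We control it by following the median gap of the arms played so far. A large increase in this median requires many arms a short distance below the current level, and there are only $K$ arms in total.

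\subsection{Critical error}

\begin{corollary}[Worst-case regret]\label{cor:match}
For $K\ge2$, $N\ge1$ and $\zeta\in(0,1/5]$, the supremum of $\BR(N)/N$ over all populations and working models satisfying Assumption~\ref{ass:err} is
\[
\Theta\Big(\min\Big\{1,\ \sqrt{K/N}+\zeta\,\Gamma_K(N\zeta^2)\Big\}\Big),
\]
with universal constants. The same holds if the supremum is restricted to table samplers with exact tables and exact weights.
\end{corollary}

Fix a small target $\varepsilon$ for the regret per round. If $\zeta\le c\varepsilon/\sqrt K$, TS meets it at a horizon of order $K/\varepsilon^2$. If $\zeta\le c\varepsilon/K$, TS also meets it at every later horizon. Proposition~\ref{prop:worst} shows that this last guarantee fails once $\zeta>4\varepsilon/(K-1)$. The critical error for indefinite use is thus $\Theta(\varepsilon/K)$.

\begin{remark}
The growth from $\sqrt K$ to $K$ comes from keeping the posterior for too long. If $\zeta$ is known, the learner can reset its posterior to $\rho_0$ every $\lceil\zeta^{-2}\rceil$ rounds. Applying Theorem~\ref{thm:ub} to each block gives regret $O(\zeta\sqrt K)$ per round for all $N\ge\zeta^{-2}$.
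\end{remark}

\section{Related Work}

\paragraph{Regret and prior information.}
The bounds of \citet{sbm} build on \citet{rvr} and \citet{bits}. \citet{bl} prove the $O(\sqrt{KN})$ bound for TS with any correctly specified prior. \citet{ll} study priors that give the true model small but positive mass. \citet{sim} show that a prior error of $\delta$ in total variation changes the expected reward of TS by $O(N^2\delta)$ for bounded rewards, and that this is tight in general. For an offset population, $\delta=1$. We know of no earlier bound for unmodified TS that covers arbitrary priors under Assumption~\ref{ass:err} and remains informative at every horizon.

\paragraph{Latent and misspecified bandits.}
The table sampler is TS for a latent bandit \citep{mm,hong}. \citet{hong} handle inexact tables by changing the algorithm to account for the uncertainty. \citet{lsw} show that model error is amplified by about $\sqrt d$ in $d$-dimensional linear bandits. A single level of our construction uses a related square-root trade-off between one large error and many small ones. Their obstruction applies to all algorithms. Ours is specific to TS, since a learner that ignores the model has regret $O(\sqrt{KN})$ \citep{ab}.

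\paragraph{Misspecified learning in economics.}
A misspecified posterior favours the models closest to the truth in relative entropy \citep{berk}. When actions determine the data, this can sustain poor actions \citep{ep}. \citet{hks} show that an agent who overestimates its own ability can learn its way further from the optimum. \citet{fii} show that small misspecification can cause extreme long-run failures. These are qualitative antecedents of Proposition~\ref{prop:worst}. Our contribution is the tight dependence on $K$, $N$ and $\zeta$.

\section{Discussion}

The guarantee $O(\sqrt{KN\Hmech})$ extends to approximate likelihoods at the price of an additive term of order $N\zeta\,\Gamma_K(N\zeta^2)$, and this term cannot be reduced. The two roles of a mechanistic model also call for different measures of error. A common offset leaves the recommendation unchanged, which justifies centering the bias when the recommendation is assessed. In the likelihood, the same offset already produces the worst case.

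\paragraph{Limitations.}
The deterioration in Theorem~\ref{thm:lb} takes at least of order $\zeta^{-2}$ rounds. It does not call into question the eleven-cycle simulations of \citet{sbm}, and we do not claim that their pharmacokinetic model behaves like our examples. Their Theorem~2, which concerns the exact posterior, is also unaffected. We treat Bernoulli rewards and a uniform bound on the error, and we have not optimized constants.

\appendix

\section{Notation and conventions}

Logarithms are natural. The letters $c,C$ denote positive universal constants whose values may change. We write $n_k(t)$ for the number of plays of arm $k$ in the first $t$ rounds, $n_G(t)=\sum_{k\in G}n_k(t)$, and $\Delta_k=\theta^*-\theta(k)$. All proofs are conditional on $\hat\pi$, and the statements follow by averaging.

We use Hoeffding's lemma: if $X$ takes values in an interval of length $R$, then $\log\E e^{\lambda X}\le\lambda\E X+\lambda^2R^2/8$. We also use three published results.
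\begin{itemize}
\item[(F1)] For rewards in $[0,1]$ and any correctly specified prior, TS has Bayesian regret at most $14\sqrt{Kn}$ over $n$ rounds \citep[Theorem~1]{bl}.
\item[(F2)] Under the same conditions, its regret is at most $\sqrt{KnH/2}$, where $H$ is the entropy of the optimal arm \citep[Propositions~1 and~3]{rvr}.
\item[(F3)] Suppose that a uniformly random arm has Bernoulli mean $\frac12+\frac14\min\{1,\sqrt{K/n}\}$ and the others have mean $\frac12$. Then every algorithm has Bayesian regret at least $c\min\{n,\sqrt{Kn}\}$ \citep[proof of Theorem~5.1]{auer}.
\end{itemize}

\section{Proofs for Section~\ref{sec:asym}}\label{app:asym}

\subsection{Displacement of one row by others}

For $x,y\in[1/4,3/4]$, define $\psi_{x,y}(r)=r\log\frac xy+(1-r)\log\frac{1-x}{1-y}$. If $r\sim\mathrm{Bernoulli}(\vartheta)$, then
\begin{equation}\label{eq:psi}
\E\psi_{x,y}(r)=\int_y^x\frac{\vartheta-q}{q(1-q)}\,dq,
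\qquad
|\psi_{x,y}(1)-\psi_{x,y}(0)|=\Big|\int_y^x\frac{dq}{q(1-q)}\Big|\le6|x-y|,
\end{equation}
because $4\le1/(q(1-q))\le6$ on this interval. In particular, if $\vartheta=y$, the mean lies in $[-3(x-y)^2,-2(x-y)^2]$.

\begin{lemma}\label{lem:disp}
Fix a patient $\theta$, positive weights $p_1$, and any table with entries in $[1/4,3/4]$. Let $G$ be a set of arms whose rows all equal $Q_G$, and let $G'$ be a nonempty set of arms. For each arm $j$, put
\[
\phi_j=\frac1{|G'|}\sum_{k\in G'}\psi_{Q_G(j),Q_k(j)},\qquad
\kappa_j=\E_{r\sim\mathrm{Bernoulli}(\theta(j))}\phi_j(r)+\frac{(\phi_j(1)-\phi_j(0))^2}{80}.
\]
Suppose that $\kappa_j\le\beta_j-\gamma\one\{j\in G\}$ for all $j$, where $\beta_j\ge0$ and $0<\gamma\le1$. Let $W=1/(|G'|\min_kp_1(k))$. Then the table sampler satisfies
\[
\gamma\,\E n_G(N)\le\sum_j\beta_j\E n_j(N)+2+\log W+10\log(1+N\gamma).
\]
\end{lemma}

\begin{proof}
Let $R_t=\sum_{s\le t}\phi_{A_s}(r_s)$ and $B_t=\sum_j\beta_jn_j(t)$. Keep only the rows of $G'$ in the normalizing sum for $p_{t+1}$, and apply the arithmetic--geometric mean inequality to their likelihoods. This gives
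\[
p_{t+1}(G)\le\min\{1,We^{R_t}\}\le(We^{R_t})^{1/10}.
\]
By Hoeffding's lemma with $\lambda=1/10$, the process $\exp\big((R_t+\gamma n_G(t)-B_t)/10\big)$ is a supermartingale that starts at one.

Set $y=\log W+10\log(1+N\gamma)\ge0$. Call round $t+1$ \emph{late} if $A_{t+1}\in G$ and $\gamma n_G(t)\ge B_t+y$. The two facts above show that this has probability at most $W^{1/10}e^{-y/10}=1/(1+N\gamma)$. So the expected number of late rounds up to $N$ is at most $1/\gamma$. Every other play in $G$ has $n_G(t)<(B_N+y)/\gamma$, so there are at most $1+(B_N+y)/\gamma$ of them. Add the two counts and use $\gamma\le1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:worst}}

The entries of \eqref{eq:simple} lie in $[1/4,3/4]$, and all patient means lie in $[0,1]$. Fix a low patient and $k<K$. We apply Lemma~\ref{lem:disp} with $G=\{k\}$ and $G'=\{k+1\}$.

For $j>k$ the two rows agree, so $\kappa_j=0$. For $j<k$ we have $|\phi_j|\le\log3$, so $\kappa_j\le2$. At $j=k$ the two predictions are $v_{k+1}+\zeta$ and $v_{k+1}-\zeta/4$, while $\theta(k)\le v_k-\zeta=v_{k+1}$. By \eqref{eq:psi},
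\[
\kappa_k\le3(\zeta/4)^2-2\zeta^2+\frac{(7.5\,\zeta)^2}{80}\le-\zeta^2.
\]
Therefore $\zeta^2\E n_k(N)\le2\sum_{j<k}\E n_j(N)+O(\log N)$. Induction on $k$ gives $\E n_k(N)=O(\log N)$ for every $k<K$.

The gap of arm $K$ is $(K-\pi^*)\zeta$, which is the largest gap when $\pi^*<K$. Low patients have probability $1/2$, and $\E(K-\pi^*)=(K-1)/2$. The regret bound follows. \qed

\section{Proofs for Section~\ref{sec:finite}}

\subsection{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

\paragraph{Parameters.}
Let $x=N\zeta^2/L$, and take $\ell$ and $I$ from Definition~\ref{def:gamma}. Set
\[
J=\max\Big\{1,\Big\lfloor\min\Big\{\frac{I-1}{20},\frac1{2K\zeta^2}\Big\}\Big\rfloor\Big\},\qquad
w=\Big\lfloor\frac K{2J}\Big\rfloor,\qquad
s=\min\Big\{\frac{\zeta\sqrt w}2,\frac14\Big\}.
\]
Then $J\le K/2$ and $w\ge K/(4J)$. If $J\ge2$, then $JK\zeta^2\le1/2$, so $J\zeta\sqrt w/2\le1/4$ and $s=\zeta\sqrt w/2\ge\zeta/2$. In all cases $J\ge c\min\{I,1/(K\zeta^2)\}$. Hence
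\begin{equation}\label{eq:depth}
\tfrac14\ \ge\ Js\ \ge\ \tfrac14\min\{1,\zeta\sqrt{KJ}\}\ \ge\ c\min\{1,\zeta\,\Gamma_K(x)\}.
\end{equation}

\paragraph{The table.}
Assign $w$ arms to each of the levels $1,\dots,J$. Assign the remaining arms, at least $K/2$ of them, to level $0$. Write $d(j)$ for the level of arm $j$, and put $b_i=\frac12-is$. For $d(k)=0$, set $Q_k(j)=b_{d(j)}+\zeta$ for all $j$. For $d(k)=i\ge1$, set
\[
Q_k(j)=\begin{cases}
b_{i-1},& j=k\text{ or }d(j)<i,\\
b_i,& j\ne k\text{ and }d(j)=i,\\
b_{d(j)}+\zeta,& d(j)>i.
\end{cases}
\]
All entries lie in $[1/4,3/4]$. Row $k$ attains its maximum at arm $k$: the last case occurs only if $J\ge2$, and then $b_{i+1}+\zeta\le b_{i-1}$. The maximum may be tied. We remove the ties at the end.

Fix a low patient whose row is at level $0$, so that $\theta(j)=b_{d(j)}$. Let $a_i$ be the expected number of plays at level $i$ in $N$ rounds.

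\paragraph{Plays at each level.}
For $i<J$, we apply Lemma~\ref{lem:disp} with $G'$ equal to level $i+1$, so $W\le K/(\epsilon w)\le4J/\epsilon$. For $i=0$, take $G$ to be all of level $0$. For $i\ge1$, take $G=\{k\}$ for an arm $k$ at level $i$. By \eqref{eq:psi}, the quantities $\kappa_j$ satisfy the following bounds.
\begin{itemize}
\item If $d(j)>i+1$, or if $d(j)=i$ and $j\notin G$, all the rows involved agree. So $\kappa_j=0$.
\item If $d(j)=i+1$, put $b=b_{i+1}=\theta(j)$. Then $\phi_j=\psi_{b+\zeta,b}-\psi_{b+s,b}/w$. Since $s^2/w\le\zeta^2/4$ and $s/w\le\zeta/2$,
\[
\kappa_j\le-2\zeta^2+\tfrac34\zeta^2+\tfrac{(9\zeta)^2}{80}\le0.
\]
\item If $j\in G$, then $\phi_j=\psi_{b_i+g,b_i}$, where $g=\zeta$ for $i=0$ and $g=s$ for $i\ge1$. So $\kappa_j\le-2g^2+\frac{36}{80}g^2\le-g^2$.
\item If $d(j)<i$, then $\phi_j=\psi_{b_{i-1},b_i}$. So $\kappa_j\le6(i-d(j))s^2+\frac{36}{80}s^2\le7(i-d(j))s^2$.
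\end{itemize}
Put $U=2+\log(4J/\epsilon)+10\log(1+N\zeta^2)$. For $i=0$ the lemma gives $a_0\le U/\zeta^2$. For $1\le i<J$ we have $s^2=w\zeta^2/4$, and summing the lemma over the $w$ arms of level $i$ gives
\[
a_i\le7w\sum_{h<i}(i-h)a_h+\frac{4(U+10\log w)}{\zeta^2}
\le7w\sum_{h<i}(i-h)a_h+\frac{20wU}{\zeta^2}.
\]
Since $7\sum_{n\ge1}n\,30^{1-n}+20<30$, induction gives $a_i\le(30w)^iU/\zeta^2$. Thus
\begin{equation}\label{eq:shallow}
\sum_{i<J}a_i\le2(30w)^{J-1}U/\zeta^2.
\end{equation}

\paragraph{The horizon is long enough.}
We claim that $(30w)^{J-1}\le\sqrt{e+x}$. This is clear if $J=1$. Otherwise put $\lambda=\log(eK/\ell)\ge1$, so that $J\le\ell/(20\lambda)$. The function $v\mapsto v\log(15K/v)$ is increasing on $(0,K]$, and therefore
\[
(J-1)\log(30w)\le J\log\frac{15K}J
\le\frac{\ell}{20\lambda}\Big(\log300+\log\frac K\ell+\log\lambda\Big)\le\frac\ell2.
\]
This proves the claim. Also $J\le\log(e+x)$ and $N\zeta^2=Lx$, so $U\le CL\log(e+x)$. The right side of \eqref{eq:shallow} is therefore at most $CN\sqrt{e+x}\,\log(e+x)/x$. This is at most $N/2$ once $x$ exceeds a universal constant.

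It follows that $a_J\ge N/2$, and this patient has regret at least $NJs/2$.

\paragraph{Removing ties.}
Add a small $\eta>0$ to each diagonal entry $Q_k(k)$. Each row now has a strict maximum, and all patient means remain in $[0,1]$ because $\zeta\le1/5$. For fixed $N$, a patient's regret is continuous in $(\eta,p_1)$, and the allowed weights form a compact set. For small enough $\eta$, every low patient at level $0$ therefore has regret at least $NJs/4$, for all allowed weights. These patients have probability at least $1/4$. Now apply \eqref{eq:depth}. \qed

\subsection{Proof of Theorem~\ref{thm:ub}}\label{app:ub}

Draw $(\theta,m)$ from the coupling of Assumption~\ref{ass:err}. Let $P$ be the law of the actual experiment. Let $P_0$ be the law of the same experiment with rewards drawn from $m$ instead of $\theta$. We write $\E_0$ for expectation under $P_0$, and $\|\cdot\|_p$ for the $L^p(P_0)$ norm. Let $\cF_t$ be generated by $(m_s,A_s,r_s)_{s\le t}$.

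Under $P_0$ the algorithm is correctly specified TS. In particular,
\begin{equation}\label{eq:match}
\text{under $P_0$, the vectors $m$ and $m_t$ are i.i.d.\ given $\cF_{t-1}$.}
\end{equation}
Put $u=\lceil\zeta^{-2}\rceil$, so that $1\le u\zeta^2\le2$. The decomposition \eqref{eq:split} is standard; see, for example, \citet{zhang}. We bound its terms with four lemmas.

\begin{lemma}[Change of measure]\label{lem:com}
Let $D_t$ be the density of $P$ with respect to $P_0$ on $\sigma(\theta,m,\cF_t)$. For every bounded $F$ measurable with respect to this $\sigma$-field,
\[
\E e^{F/2}\le e^{Ct\zeta^2}(\E_0e^F)^{1/2},\qquad
\E F\le Ct\zeta^2+\log\E_0e^F.
\]
If $t\le u$, then also $\|D_t-1\|_4\le C\zeta\sqrt t$.
\end{lemma}

\begin{proof}
We have $D_t=\prod_{s\le t}(1+\xi_s)$, where
\[
\xi_s=\frac{(\theta(A_s)-m(A_s))(r_s-m(A_s))}{m(A_s)(1-m(A_s))}.
\]
Under $P_0$ these are martingale differences, with $|\xi_s|\le50\zeta$. Since $0\le1+\xi_s\le e^{\xi_s}$, Hoeffding's lemma gives $\|D_t\|_4\le e^{Ct\zeta^2}$. The first claim follows from Cauchy--Schwarz, and the second from the first by Jensen's inequality. For $t\le u$, Burkholder's inequality gives $\|D_t-1\|_4^2\le C\sum_{s\le t}\|D_{s-1}\xi_s\|_4^2\le Ct\zeta^2$.
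\end{proof}

\begin{lemma}[Overprediction]\label{lem:over}
Let $O_n=\sum_{t\le n}(m_t^*-r_t)$. Then $\|O_n\|_{4/3}\le C\sqrt{Kn}$ for all $n$, and $\E O_n\le Cn\zeta\sqrt K$ for $n\ge u$.
\end{lemma}

\begin{proof}
By \eqref{eq:match},
\[
g_t:=\E_0[m_t^*-r_t\mid\cF_{t-1}]=\E_0[m^*-m(A_t)\mid\cF_{t-1}]\ge0.
\]
Divide the rounds into blocks of length at most $\tau$, and let $B=14\sqrt{K\tau}$. Let $G_t$ be the sum of $g_s$ from $s=t$ to the end of the block containing $t$. Applying (F1) to the current posterior gives $\E_0[G_t\mid\cF_{t-1}]\le B$.

We now use the argument of \citet{kh}. For an integer $p\ge1$, telescoping gives $G_t^p\le p\sum_sg_sG_s^{p-1}$, where $s$ runs from $t$ to the end of the block. Since $g_s$ is $\cF_{s-1}$-measurable, induction on $p$ gives $\E_0[G_t^p\mid\cF_{t-1}]\le p!B^p$. Hence $\E_0[e^{G_t/(2B)}\mid\cF_{t-1}]\le2$. Iterating over blocks,
\[
\E_0\exp\Big(\frac1{2B}\sum_{t\le n}g_t\Big)\le2^{\lceil n/\tau\rceil}.
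\]
The martingale $M_n=O_n-\sum_{t\le n}g_t$ has increments of conditional range at most $2$. So $\E_0e^{\pm M_n/(2B)}\le e^{n/(8B^2)}\le e^{n/\tau}$. By Cauchy--Schwarz,
\[
\E_0e^{\pm O_n/(4B)}\le e^{\lceil n/\tau\rceil}.
\]
Taking $\tau=n$ proves the first claim. Taking $\tau=u$ and applying Lemma~\ref{lem:com} gives $\E O_n\le56\sqrt{Ku}\,(Cn\zeta^2+\lceil n/u\rceil)$, which proves the second.
\end{proof}

The next proof adapts the confidence-bound argument of \citet{ab} and \citet{bl} to a moment of order greater than one.

\begin{lemma}[Sampled optimal value]\label{lem:value}
For all $n$, $\ \big\|\sum_{t\le n}(m^*-m_t^*)\big\|_{4/3}\le C\sqrt{Kn}$.
\end{lemma}

\begin{proof}
The claim is trivial if $n\le K$, so let $h=n/K>1$. By H\"older's inequality, it suffices to show that $\sum_{t\le n}\E_0|m^*-m_t^*|^{4/3}\le Cnh^{-2/3}$.

Generate each arm's rewards in advance, i.i.d.\ given $m$. Let $e_{k,i}$ be the absolute difference between $m(k)$ and the average of the first $i$ rewards of arm $k$. An empty average is taken to be zero. Doob's inequality and the sixth-moment bound for bounded independent sums give
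\begin{equation}\label{eq:six}
\E_0\Big[\max_{2^j\le i<2^{j+1}}e_{k,i}^6\,\Big|\,m\Big]\le C2^{-3j}.
\end{equation}
Let $k^*=\arg\max_km(k)$. By \eqref{eq:match},
\[
\E_0|m^*-m_t^*|^{4/3}=2\E_0(m_t^*-m^*)_+^{4/3}\le2\E_0|m_t(A_t)-m(A_t)|^{4/3}.
\]
Insert the empirical mean of arm $A_t$, and use \eqref{eq:match} again on the term that contains $m_t$. This gives
\begin{equation}\label{eq:two}
\E_0|m^*-m_t^*|^{4/3}\le C\,\E_0e_{A_t,n_{A_t}(t-1)}^{4/3}+C\,\E_0e_{k^*,n_{k^*}(t-1)}^{4/3}.
\end{equation}

In the first term, each pair $(k,i)$ occurs in at most one round. Separate the errors that are at most $h^{-1/2}$ from the rest. By \eqref{eq:six}, the sum of these expectations over $t\le n$ is at most
\[
nh^{-2/3}+K\Big(1+C\sum_{i\ge1}\min\{i^{-2/3},h^{7/3}i^{-3}\}\Big)\le Cnh^{-2/3}.
\]

For the second term, let $\omega_i=h^{-1/2}\max\{1,(h/(i+1))^{2/3}\}$ and $Y=\sup_{i\ge1}(e_{k^*,i}-\omega_i)_+$. Since $\omega_0\ge1$, we have $e_{k^*,i}\le\omega_i+Y$ for all $i\ge0$. By \eqref{eq:match},
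\[
\sum_{t\le n}\E_0\omega_{n_{k^*}(t-1)}^{4/3}
=\E_0\sum_{t\le n}\omega_{n_{A_t}(t-1)}^{4/3}
\le h^{-2/3}\Big(n+K\sum_{1\le i\le h}(h/i)^{8/9}\Big)\le10nh^{-2/3}.
\]
It remains to bound $\E_0Y^{4/3}$. The arm $k^*$ is a function of $m$, so \eqref{eq:six} applies to it. A dyadic block with $2^j\ge h$ contributes at most $C2^{-2j/3}$. For a block with $2^j<h$, the inequality $(e-\omega)_+^{4/3}\le e^6\omega^{-14/3}$ bounds the contribution by $Ch^{-2/3}(2^j/h)^{1/9}$. Summing over blocks gives $\E_0Y^{4/3}\le Ch^{-2/3}$. Substituting these bounds into \eqref{eq:two} completes the proof.
\end{proof}

\begin{lemma}[Fit to past data]\label{lem:fit}
Write $n_k=n_k(t-1)$, and let
\[
\cE_t=\sum_k\frac{n_k^2}{n_k+u}\big(m_t(k)-\theta(k)\big)^2.
\]
There is a universal constant $C_1\ge1$ such that $\E(\cE_t-C_1t\zeta^2)_+\le4$ for all $t$.
\end{lemma}

\begin{proof}
For a vector $x$, put $S_k(x)=\sum_{s<t:A_s=k}(r_s-x(k))$ and $\Phi(x)=\sum_kS_k(x)^2/(n_k+u)$. We use the method of mixtures, as in \citet{aps}.

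Suppose that the rewards have means $x$. Hoeffding's lemma shows that $\exp\sum_k(\lambda_kS_k(x)-\lambda_k^2n_k/8)$ has expectation at most one for every fixed $\lambda\in\mathbb R^K$. Integrating over independent $\lambda_k\sim\mathcal N(0,4/u)$ shows the same for
\[
e^{2\Phi(x)}\prod_k(1+n_k/u)^{-1/2}.
\]
The product is at least $e^{-t/(2u)}\ge e^{-t\zeta^2/2}$. Hence $\E e^{2\Phi(\theta)}\le e^{t\zeta^2/2}$. By \eqref{eq:match}, also $\E_0e^{2\Phi(m_t)}=\E_0e^{2\Phi(m)}\le e^{t\zeta^2/2}$. Lemma~\ref{lem:com} then gives $\E e^{\Phi(m_t)}\le e^{Ct\zeta^2}$.

Since $\cE_t\le2\Phi(m_t)+2\Phi(\theta)$, Cauchy--Schwarz gives $\E e^{\cE_t/4}\le e^{C_1t\zeta^2/4}$ for a universal $C_1\ge1$. The claim follows from $y_+\le4e^{y/4}$.
\end{proof}

We now prove the theorem in three ranges of the horizon.

\paragraph{Horizons up to $u$.}
Let $n\le u$ and $X_n=\sum_{t\le n}(m^*-r_t)$. Then $\E_0X_n=\BR_0(n)$, and Lemmas~\ref{lem:over} and~\ref{lem:value} give $\|X_n\|_{4/3}\le C\sqrt{Kn}$. Since $\theta^*\le m^*+\zeta$, H\"older's inequality and Lemma~\ref{lem:com} give
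\[
\BR(n)\le n\zeta+\BR_0(n)+\|D_n-1\|_4\|X_n\|_{4/3}\le\BR_0(n)+Cn\zeta\sqrt K.
\]
This proves the theorem for $N\le u$. Together with (F1), it also gives the first of the bounds
\begin{equation}\label{eq:seed}
\BR(u)\le Cu\zeta\sqrt K,\qquad \sum_{t\le u}\E(\theta^*-m_t^*)\le Cu\zeta\sqrt K.
\end{equation}
The second follows from Lemma~\ref{lem:value}, H\"older's inequality and $\|D_u\|_4\le C$.

\paragraph{Horizons up to $T_0=8Ku$.}
For $t>u$, let $F=\sum_{s\le u}(r_s-m_t(A_s))$. By \eqref{eq:match} and Hoeffding's lemma, $\E_0e^{\lambda F}\le e^{\lambda^2u/8}$. Apply Lemma~\ref{lem:com} to $\lambda F$ with $\lambda=\zeta\sqrt{t/u}$. This gives $\E F\le C\zeta\sqrt{tu}$. Since $um_t^*\ge\sum_{s\le u}r_s-F$,
\[
\E(\theta^*-m_t^*)\le\frac{\BR(u)}u+C\zeta\sqrt{t/u}\le C\zeta\sqrt K\qquad(u<t\le T_0).
\]
Combining this with \eqref{eq:seed}, \eqref{eq:split} and Lemma~\ref{lem:over}, we obtain
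\begin{equation}\label{eq:mid}
\sum_{t\le n}\E(\theta^*-m_t^*)\le Cn\zeta\sqrt K
\quad\text{and}\quad
\BR(n)\le Cn\zeta\sqrt K\qquad(u\le n\le T_0).
\end{equation}

\paragraph{Longer horizons.}
Fix an integer $q\ge3$, and put $T_i=q^iT_0$. Define a random variable $z>0$ by
\[
z^2=C_1\zeta^2+\sum_{i\ge0}\frac1{T_i^2}\sum_{t\le T_i}(\cE_t-C_1t\zeta^2)_+.
\]
By Lemma~\ref{lem:fit}, $\E z^2\le C_1\zeta^2+4\sum_iT_i^{-1}\le C\zeta^2$. On every sample path,
\begin{equation}\label{eq:budget}
\sum_{t\le T_i}\cE_t\le T_i^2z^2\qquad\text{for all }i.
\end{equation}

Let $y_i$ be the smallest $y$ such that, for every $j\le i$, at least half of the first $T_j$ plays have gap at most $y$. This sequence is nondecreasing and takes its values in $\{\Delta_1,\dots,\Delta_K\}$. More than half of the first $T_0$ plays have gap at least $y_0$. So \eqref{eq:mid} gives $\E y_0\le C\zeta\sqrt K$.

\emph{Past plays limit pessimism.} Let $t>T_i$. The arms with gap at most $y_i$ have been played $n\ge T_i/2\ge Ku$ times before round $t$. By Cauchy--Schwarz, their weights $n_k^2/(n_k+u)$ sum to at least $n^2/(n+Ku)\ge T_i/4$. Each of these arms satisfies $\theta(k)-m_t(k)\ge\theta^*-y_i-m_t^*$. Therefore
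\begin{equation}\label{eq:pess}
\theta^*-m_t^*\le y_i+2\sqrt{\cE_t/T_i}\qquad(t>T_i).
\end{equation}

\emph{A long step needs many arms.} Put $\delta=12z\sqrt q$, and call step $i$ \emph{long} if $y_{i+1}-y_i\ge\delta$. Fix a long step, and write $T=T_{i+1}$. More than $T/2$ of the first $T$ plays have gap at least $y_{i+1}$. From these rounds, discard
\begin{itemize}
\item those with $t\le T_i$, of which there are at most $T_i/2\le T/6$;
\item those with $\cE_t>8Tz^2$, of which there are at most $T/8$ by \eqref{eq:budget};
\item those with $n_{A_t}(t-1)<u$, of which there are at most $Ku\le T/24$.
\end{itemize}
At least $T/6$ rounds remain. Consider a remaining round $t$, with $A_t=k$. By \eqref{eq:pess}, $\theta^*-m_t^*\le y_i+\delta/2$. Since $m_t(k)=m_t^*$ and $\Delta_k\ge y_i+\delta$,
\[
m_t(k)-\theta(k)=\Delta_k-(\theta^*-m_t^*)\ge\tfrac12(\Delta_k-y_i).
\]
As $n_k(t-1)\ge u$, it follows that $8Tz^2\ge\cE_t\ge n_k(t-1)(\Delta_k-y_i)^2/8$. The counts $n_k(t-1)$ in different plays of arm $k$ are distinct, and here they are positive. So at most $64Tz^2/(\Delta_k-y_i)^2$ of the remaining rounds use arm $k$. Summing over arms gives
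\begin{equation}\label{eq:many}
1\le384z^2\sum_{k:\,\Delta_k\ge y_{i+1}}\frac1{(\Delta_k-y_i)^2}.
\end{equation}

\emph{Summing the steps.} Fix an arm $k$. If step $i$ is long and $y_{i+1}\le\Delta_k$, then $\Delta_k-y_i\ge\max\{\delta,\Delta_k-y\}$ for all $y\in[y_i,y_{i+1}]$. These intervals have disjoint interiors, so
\[
\sum_{i\text{ long}:\ y_{i+1}\le\Delta_k}\frac{y_{i+1}-y_i}{(\Delta_k-y_i)^2}
\le\int_0^{\Delta_k}\frac{dy}{\max\{\delta,\Delta_k-y\}^2}\le\frac2\delta.
\]
Multiply \eqref{eq:many} by $y_{i+1}-y_i$ and sum over the long steps. Their total length is at most $768Kz^2/\delta=64Kz/\sqrt q$. Every other step has length less than $\delta$. At most $K$ steps are nonzero, because the $y_i$ take at most $K$ values. Hence
\[
y_i\le y_0+12z\sqrt q\,\min\{i,K\}+\frac{64Kz}{\sqrt q}.
\]
For $T_i<t\le T_{i+1}$, Lemma~\ref{lem:fit} gives $\E\cE_t/T_i\le Cq\zeta^2$. Taking expectations in \eqref{eq:pess}, we get
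\begin{equation}\label{eq:final}
\E(\theta^*-m_t^*)\le C\zeta\Big(\sqrt K+\big(1+\min\{i,K\}\big)\sqrt q+\frac K{\sqrt q}\Big).
\end{equation}

\emph{Choice of $q$.} Let $N>T_0$. Take $\ell$ and $I$ from Definition~\ref{def:gamma} with $x=N\zeta^2$, and set $q=\lceil2eK/I\rceil$. Since $I\le2\ell$, we have $2eK/I\ge eK/\ell\ge e$. So $q\ge3$, and $q$ is within a constant factor of $K/I$.

Suppose that $T_i<N$, so that $q^i\le N\zeta^2$. If $\ell<K$, this gives $i\le\ell/\log(eK/\ell)\le I$. If $\ell=K$, then $I=K+1$. In both cases $\min\{i,K\}\le I$. The right side of \eqref{eq:final} is therefore at most $C\zeta\sqrt{KI}$ for every $T_0<t\le N$.

Sum over these rounds and add \eqref{eq:mid}. With Lemma~\ref{lem:over} and \eqref{eq:split}, this gives $\BR(N)\le CN\zeta\,\Gamma_K(N\zeta^2)$. The first claim of the theorem now holds in all three ranges. The claim for the table sampler follows from (F2) and Jensen's inequality over $\hat\pi$. \qed

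\subsection{Proof of Corollary~\ref{cor:match}}

The upper bound follows from Theorem~\ref{thm:ub}, (F1) and $\BR(N)\le N$.

For the lower bound, use an uninformative recommendation and uniform weights. Let $C_2$ be the constant $C$ of Theorem~\ref{thm:lb}. If $N\zeta^2\ge C_2$, apply that theorem with $\epsilon=1$, and note that $\sqrt{K/N}\le C\zeta\,\Gamma_K(N\zeta^2)$. If $N\zeta^2<C_2$, then $\zeta\,\Gamma_K(N\zeta^2)\le C\sqrt{K/N}$, and (F3) gives the bound. The population in (F3) has one mean vector for each optimal arm, so its table has no error. In both cases the algorithm is a table sampler with an exact table and exact weights. \qed

\end{document}
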